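# Reward-Robust Policy Gradient via One Performance-Difference Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-robust Markov decision process, an adversary picks the reward from an uncertainty set. Gadot et al. showed that an $L_p$ ball of rewards acts as a visitation-frequency regularizer, and stated that projected policy gradient then converges globally at rate $O(1/k)$. Existing proofs of this rate first establish smoothness of the return in the policy and then apply a convergence theorem for smooth objectives. We give a short, self-contained proof that needs neither step. One inequality between two policies yields both the gradient formula and the rate, without any second derivatives. We also show that the original statement needs two corrections: its bound cannot be proportional to the initial gap, and for $p>2$ the smoothness constant defining its step size need not exist. We prove the corrected theorem for the same algorithm and every $1<p<\infty$.

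## 1 Introduction

Markov decision processes (MDPs) model an agent that collects rewards over time. When the reward is only approximately known, a robust agent maximizes its worst return over a set of candidates. If that set couples different states, the robust Bellman recursion solves a more conservative problem, which makes direct policy optimization attractive.

Gadot et al. (2023) study this problem for an $L_p$ ball around a nominal reward. They compute the worst reward (their Theorem 5) and the robust policy gradient (Theorem 9). These lead to their main guarantee (Theorem 11). It states that for $1<p<\infty$, projected gradient ascent with step $1/\beta$ has suboptimality gaps

$$
\delta_k\le c\,|\mathcal S|\,\beta\,\frac{\delta_0}{k}. \tag{1}
$$

Here $\beta$ is a smoothness constant of the robust return, and $c$ depends on the discount factor and a mismatch coefficient.

We reprove this chain of results from the definitions. The idea is to freeze the current worst reward. The gain of a new policy is then exactly a sum over states, weighted by the new policy's visitation frequency. The loss caused by the adversary's response is controlled by a sum *with the same weights*. Gain and loss can therefore be compared state by state, and the curvature of the return in the policy never has to be computed.

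**Contributions.**

1. We give a short proof of the $O(1/k)$ rate. For $p\le2$, it covers the original step size and every step $1/\beta$ with $\beta$ a smoothness constant. It also gives an explicit step size independent of the nominal reward.
2. We show by one-state examples that (1) is false as printed when $\delta_0$ is small, and that smoothness fails for $p>2$. Our theorem gives (1) with $\max\{1,\delta_0\}$ in place of $\delta_0$.
3. For $p>2$, where the smoothness-based proofs do not apply, an additional local argument gives the same bound with an instance-dependent constant step. Such dependence is necessary.

All proofs are in the appendix. Apart from the counterexamples, Appendices A and B consist of the entire proof for $p\le 2$.

## 2 Related Work

For ordinary MDPs, Agarwal et al. (2021) combined smoothness with gradient domination, and Xiao (2022) obtained the rate $O(1/k)$ from these two properties. Gadot et al. (2023) bound the smoothness of the nominal return, of each occupancy coordinate, and of the composed norm. They then invoke a theorem of Kumar et al. (2023).

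The shortest alternative we know replaces that last step by Theorem 4.5 of Zhang et al. (2020). It treats concave utilities of the occupation measure through the inverse of the policy-to-occupancy map. Smoothness in the policy is a hypothesis there and must still be verified, as it must in the recent analysis of Lu et al. (2026). Barakat et al. (2025) prove gradient domination for such utilities. Without smoothness of the robust return, Kitamura et al. (2026) obtain a best-iterate rate $O(k^{-1/4})$ for compact reward sets.

Our closest precursor is Liu et al. (2023), who avoid smoothness for a *fixed* reward by bounding the improvement in each state; see also Bhandari and Russo (2021). We borrow their state-wise viewpoint and their change of weights. We add control of the moving adversary, and we do not need their explicit analysis of the simplex projection. Related occupancy-based geometry is used for mirror descent by Moreno et al. (2023) and Kubo et al. (2026).

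The other ingredients are standard, and we prove the forms we use:

- Identity (3) is due to Kakade and Langford (2002).
- Theorem 1 is the equality case of Hölder's inequality, with its textbook proof.
- Bound (8) is a version of an estimate of Achiam et al. (2017).
- Comparing a gradient step with a point on a segment, and the resulting induction, are familiar from Nesterov (2013) and Jaggi (2013).
- Trading a Hölder remainder for a quadratic plus an error follows Devolder et al. (2014).

## 3 Preliminaries

### Notations

Fix $p\in(1,\infty)$ and let $1/p+1/q=1$. Powers of vectors are taken entrywise. For $f:\mathcal S\times\mathcal A\to\mathbb R$, we write $f_s=f(s,\cdot)$.

### Markov Decision Processes

The state and action sets $\mathcal S,\mathcal A$ are finite, $P$ is the transition kernel, $\gamma\in[0,1)$ is the discount factor, and the initial distribution $\mu$ is strictly positive. Put $N=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$.

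A policy $\pi\in\Pi=\Delta_{\mathcal A}^{\mathcal S}$ has occupation measure

$$
d^\pi(s)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s),\qquad d^\pi(s,a)=d^\pi(s)\pi_s(a).
$$

Norms and inner products of $d^\pi$ are over state-action pairs. By definition,

$$
d^\pi(s)\ge\mu(s),\qquad \sum_s d^\pi(s)=H. \tag{2}
$$

For a reward $r$, let $v_r^\pi$ be the value function and $Q_r^\pi=r+\gamma Pv_r^\pi$. Then $v^\pi_r(s)=\langle (Q^\pi_r)_s,\pi_s\rangle$, $\|Q_r^\pi\|_\infty\le H\|r\|_\infty$, and the return is $\langle r,d^\pi\rangle=\langle\mu,v_r^\pi\rangle$.

Take the flow equation $d^{\pi'}(s')=\mu(s')+\gamma\sum_{s,a}d^{\pi'}(s,a)P(s'|s,a)$, multiply by $v_r^\pi(s')$, and sum over $s'$. Substituting $\gamma Pv^\pi_r=Q^\pi_r-r$ gives the performance-difference identity

$$
\langle r,d^{\pi'}-d^\pi\rangle=\sum_s d^{\pi'}(s)\,\langle (Q_r^\pi)_s,\pi'_s-\pi_s\rangle. \tag{3}
$$

### Reward-Robust MDPs

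Given a nominal reward $R_0$ and a radius $\alpha>0$, the robust return is

$$
\rho^\pi=\min_{\|R-R_0\|_p\le\alpha}\langle R,d^\pi\rangle .
$$

It is continuous on the compact set $\Pi$, so it has a maximizer $\pi^*$. We set

$$
M=\max_s \frac{d^{\pi^*}(s)}{\mu(s)}\ge1,
$$

which is the usual mismatch coefficient divided by $1-\gamma$.

## 4 Analyzing Reward-Robust MDPs

### Worst Reward Function

We first recover the adversary's choice and the regularizer it induces.

**Theorem 1 (Worst-case reward; Gadot et al.).** *For every $\pi\in\Pi$, the worst reward $R_p^\pi$ is unique, and*

$$
R_p^\pi=R_0-\alpha\left(\frac{d^\pi}{\|d^\pi\|_q}\right)^{q-1},\qquad
\rho^\pi=\langle R_0,d^\pi\rangle-\alpha\|d^\pi\|_q .
$$

We write $Q^\pi$ for the Q-function of $\pi$ under $R^\pi_p$.

### Comparing Two Policies

The next lemma says that (3) holds for the robust return up to a small one-sided error. Define

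$$
\nu=\min\{1,q-1\},\qquad L=\alpha H\max\{1,q-1\}\,(2N^{1/p})^\nu .
$$

Note that $\nu=1$ exactly when $p\le2$.

**Lemma 2 (Robust performance difference).** *Let $\pi,\pi'\in\Pi$ and $\tau=\sum_s d^{\pi'}(s)\|\pi'_s-\pi_s\|_1$. Then*

$$
0\le\sum_s d^{\pi'}(s)\langle Q^\pi_s,\pi'_s-\pi_s\rangle-(\rho^{\pi'}-\rho^\pi)\le L\tau^{1+\nu}. \tag{4}
$$

## 5 Reward-Robust Policy Gradient

Letting $\pi'$ approach $\pi$ in (4) identifies the gradient.

**Corollary 3 (Policy gradient).** *The robust return is differentiable on $\Pi$, with gradient $G^\pi(s,a)=d^\pi(s)Q^\pi(s,a)$.*

A gradient on $\Pi$ is determined up to one additive constant per state. These constants do not affect the projection below.

### Global Convergence

For $\beta>0$ and any $\pi_0\in\Pi$, let

$$
\pi_{k+1}=\operatorname{proj}_\Pi\!\big(\pi_k+G^{\pi_k}/\beta\big),\qquad \delta_k=\rho^{\pi^*}-\rho^{\pi_k}.
$$

We apply the right inequality of (4) to the next iterate, and the left one to the optimal policy.

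**Lemma 4 (One step).** *For every $t\in[0,1]$,*

$$
\delta_{k+1}\le\Big(1-\frac tM\Big)\delta_k+\beta|\mathcal S|t^2+\varepsilon,
\qquad
\varepsilon:=\sup_{\tau\ge0}\Big\{L\tau^{1+\nu}-\frac{\beta\tau^2}{2|\mathcal A|H^2}\Big\}. \tag{5}
$$

When $p\le2$ and $\beta\ge2|\mathcal A|H^2L$, the error $\varepsilon$ is zero and an induction gives the rate.

**Theorem 5 (Convergence).** *For every $p\in(1,\infty)$ there is a constant $\beta_0$, depending only on the robust MDP, such that for all $\beta\ge\beta_0$, all $\pi_0\in\Pi$ and all $k\ge1$,*

$$
\delta_k\le\frac{5M^2|\mathcal S|\beta+2M\delta_0}{k}. \tag{6}
$$

*For $p\le2$ one may take*

$$
\beta_0=4\alpha(q-1)N^{1/p}|\mathcal A|H^3 .
$$

*The bound also holds whenever the robust return is $\beta$-smooth.*

For $\beta\ge1$, (6) gives

$$
\delta_k\le c\,|\mathcal S|\,\beta\,\frac{\max\{1,\delta_0\}}{k},\qquad c=7M^2 .
$$

This is (1) when $\delta_0\ge1$. In all cases, the last iterate is $\epsilon$-optimal after $O(1/\epsilon)$ steps.

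The original step size is covered for $p\le2$. The smoothness estimate of Gadot et al., applied to the regularizer $\alpha\|d^\pi\|_q$, contains the term $2\alpha(q-1)N^{1+1/q}|\mathcal A|^2H^4$. This term alone is at least $\beta_0$ when there are two or more actions.

Table 1 compares the two routes.

| Ingredient of the smoothness route | What is used here |
|---|---|
| Second-order bounds on returns and occupancies | Identity (3) |
| Second derivative of the composed norm | Continuity of $z^{q-1}$ on $[0,1]$, with its modulus |
| Envelope and policy-gradient theorems | Lemma 2 as $\pi'\to\pi$ |
| Convergence theorem for smooth objectives | One comparison per state, then induction |

*Table 1: The two proofs for $p\le2$, where both apply.*

### Why the Statement Must Be Corrected

Both differences between Theorem 5 and the original statement are forced.

**Proposition 6 (Counterexamples).** *Consider one state, two actions and $\gamma=0$.*

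*(a) Fix $p\in(1,\infty)$ and $c>0$, and let $\sigma=1-2^{-1/p}$. If $R_0=0$ and $\alpha<\sigma/(4c)$, then for every $\beta\ge\alpha/\sigma$, bound (1) fails for some $\pi_0$ and $k$.*

*(b) Fix $p>2$ and $\alpha=1$. For every $\beta>0$ there is $R_0\in[0,1]^2$ for which the robust return is not smooth and the iteration has a cycle of length two through a suboptimal policy.*

In (a), the occupation measures and the optimal policy do not depend on $\alpha$, so no choice of mismatch coefficient repairs (1). By (b), for $p>2$ the threshold $\beta_0$ must depend on the nominal reward itself. A bound on the reward's size is not enough.

## 6 Conclusion And Discussion

The gradient formula and the convergence rate both follow from Lemma 2. The nominal reward enters only through an exact identity, which is why it does not restrict the step size when $p\le2$. For $p>2$, our threshold $\beta_0$ is not explicit, and quantifying it would be useful. Like the original convergence theorem, ours does not cover $p=1$, where the worst reward can jump.

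## Appendix A. Proofs from Sec. 4: Analyzing Reward-Robust MDPs

Throughout the appendices, $d=d^\pi$, $x=d/\|d\|_q$, $R=R_p^\pi$ and $Q=Q^\pi$. Primes and stars mark the same objects for $\pi'$ and $\pi^*$. The entries of $x$ lie in $[0,1]$.

### Proof of Theorem 1

Let $u=x^{q-1}$, so that $u^{p-1}=x$ and $\|u\|_p^p=\langle x,u\rangle=1$. The admissible rewards are $R_0-\alpha w$ with $\|w\|_p\le1$. The strictly convex function $|\cdot|^p$ lies above its tangents, so for $w\ne u$,

$$
1\ge\|w\|_p^p>1+p\langle x,w-u\rangle .
$$

Hence $u$ is the unique maximizer of $\langle d,w\rangle$, and the maximum is $\|d\|_q$. ∎

At the endpoints, $w\equiv1$ is evidently a maximizer for $p=\infty$, and the uniform distribution on $\arg\max d$ is one for $p=1$. The formula for $\rho^\pi$ therefore holds there too.

The feasible choice $w\equiv N^{-1/p}$ also gives

$$
\|d\|_q\ge HN^{-1/p}. \tag{7}
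$$

### Proof of Lemma 2

By (3), the middle expression in (4) equals $\langle R-R',d'\rangle$. Since $R'$ is worst for $d'$ and $R$ is worst for $d$,

$$
0\le\langle R-R',d'\rangle\le\langle R-R',d'-d\rangle\le\|R-R'\|_\infty\|d'-d\|_1 .
$$

For the second factor, apply (3) to the reward $r=\operatorname{sign}(d'-d)$:

$$
\|d'-d\|_1\le H\tau. \tag{8}
$$

For the first factor, (7) and (8) give

$$
\|x'-x\|_\infty=\frac{\big\|d'-d+(\|d\|_q-\|d'\|_q)\,x\big\|_\infty}{\|d'\|_q}
\le\frac{2\|d'-d\|_1}{\|d'\|_q}\le2N^{1/p}\tau. \tag{9}
$$

On $[0,1]$ we have $|a^{q-1}-b^{q-1}|\le\max\{1,q-1\}|a-b|^\nu$. Theorem 1 then gives $\|R-R'\|_\infty\le(L/H)\tau^\nu$. Multiplying by (8) finishes the proof. ∎

## Appendix B. Proofs from Sec. 5: Reward-Robust Policy Gradient

### Proof of Corollary 3

We have $\tau=O(\|\pi'-\pi\|_2)$. By (8), replacing $d'(s)$ with $d(s)$ in (4) changes the sum by $O(\|\pi'-\pi\|_2^2)$. Thus

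$$
\rho^{\pi'}-\rho^\pi=\langle G^\pi,\pi'-\pi\rangle+O(\|\pi'-\pi\|_2^{1+\nu}).\qquad∎
$$

### Proof of Lemma 4

Write $\pi=\pi_k$ and $\pi'=\pi_{k+1}$. The projection acts separately in each state, so $\pi'_s$ maximizes

$$
\phi_s(y)=\langle Q_s,y-\pi_s\rangle-\frac{\beta}{2d(s)}\|y-\pi_s\|_2^2
$$

over $y\in\Delta_{\mathcal A}$. In particular, $\phi_s(\pi'_s)\ge\phi_s(\pi_s)=0$.

By Cauchy–Schwarz and (2),

$$
\tau^2\le|\mathcal A|H^2\sum_s \frac{d'(s)}{d(s)}\|\pi'_s-\pi_s\|_2^2 .
$$

The right inequality in (4) and the definition of $\varepsilon$ therefore give

$$
\delta_k-\delta_{k+1}+\varepsilon\ge\sum_s d'(s)\,\phi_s(\pi'_s). \tag{10}
$$

Both $d'(s)$ and $d(s)$ are at least $\mu(s)\ge d^*(s)/M$. Since $\phi_s(\pi'_s)$ is nonnegative and maximal,

$$
\begin{aligned}
\sum_s d'(s)\phi_s(\pi'_s)
&\ge\frac1M\sum_s d^*(s)\,\phi_s\big(\pi_s+t(\pi^*_s-\pi_s)\big)\\
&=\frac tM\sum_s d^*(s)\langle Q_s,\pi_s^*-\pi_s\rangle-\frac{\beta t^2}{2}\sum_s\frac{d^*(s)}{Md(s)}\|\pi^*_s-\pi_s\|_2^2\\
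&\ge\frac tM\,\delta_k-\beta|\mathcal S|t^2 .
\end{aligned}
$$

The last line uses the left inequality in (4) and $\|\pi^*_s-\pi_s\|_2^2\le2$. ∎

### Proof of Theorem 5

Let $C=4M^2|\mathcal S|\beta+2M\delta_0$. We claim that

$$
\delta_k\le\frac{C}{k+2M}+k\varepsilon \tag{11}
$$

whenever $\varepsilon$ is finite. This holds at $k=0$. Given it at $k$, put $j=k+2M\ge2$ and take $t=2M/j$ in (5):

$$
\delta_{k+1}\le\Big(1-\frac2j\Big)\frac Cj+\frac C{j^2}+(k+1)\varepsilon\le\frac C{j+1}+(k+1)\varepsilon .
$$

If $p\le2$ and $\beta\ge2|\mathcal A|H^2L=\beta_0$, then $\varepsilon=0$ and (6) follows.

If the return is $\beta$-smooth, the definition of smoothness gives (10) with $\varepsilon=0$ and weights $d(s)$ in place of $d'(s)$. The rest of the argument is unchanged.

For $p>2$, Appendix C removes the term $k\varepsilon$. ∎

### Proof of Proposition 6

Write $\pi=(1-y,y)$ and $f(y)=\rho^\pi$. With $u=(\pi/\|\pi\|_q)^{q-1}\in[0,1]^2$,

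$$
f'(y)=R_0(2)-R_0(1)+\alpha(u_1-u_2).
$$

One iteration maps $y$ to $y+f'(y)/(2\beta)$, clipped to $[0,1]$. In both parts we start from $y_0=0$.

(a) The uniform policy is optimal, so $\delta_0=\alpha\sigma$. Since $|f'|\le\alpha$, each step changes $f$ by at most $\alpha^2/(2\beta)$. Take $k=\lfloor\sigma\beta/\alpha\rfloor\ge1$, so that $\delta_k\ge\delta_0/2$. As $k\ge\sigma\beta/(2\alpha)$, bound (1) would give $\delta_k\le2c\alpha\delta_0/\sigma<\delta_0/2$.

(b) Let $R_0=(1-b,0)$ with $b>0$ small. Then $f'(0)=b$, so $y=0$ is suboptimal. Since $\|\pi\|_q\le1$, we have $f'(y)\le b-y^{q-1}$. Hence $f(y)-f(0)-by\le-y^q/q$, which rules out smoothness because $q<2$.

Choose $b$ so small that $y_1=b/(2\beta)\le1$ and $y_1^{2-q}\le1/(4\beta)$. Then

$$
y_1+\frac{f'(y_1)}{2\beta}\le2y_1-\frac{y_1^{q-1}}{2\beta}\le0,
$$

so $y_2=0$. ∎

## Appendix C. The Nonsmooth Range $p>2$

Here $1<q<2$. Near $\pi^*$, the worst reward fails to be Lipschitz only at actions that $\pi^*$ never takes. The non-Lipschitz part penalizes those actions, so the projection absorbs it.

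**Lemma 7 (Local contraction).** *The optimal policy is unique. There are $\theta_0,c_0,\beta_1>0$ such that, if $\beta\ge\beta_1$ and $\|\pi_k-\pi^*\|_2\le\theta_0$, then*

$$
\|\pi_{k+1}-\pi^*\|_2^2\le(1-c_0/\beta)\,\|\pi_k-\pi^*\|_2^2 .
$$

*Proof.* Write $\pi=\pi_k$, $e=\pi-\pi^*$ and $\theta=\|e\|_2$. All constants depend only on the robust MDP.

By (8) and (9), $d-d^*$ and $x-x^*$ are $O(\theta)$. Conversely, $\theta=O(\|x-x^*\|_2)$, because $\pi_s=x_s/\|x_s\|_1$ and $\|x_s\|_1\ge\mu(s)/H$.

**Step 1: optimality and uniqueness.** Let $v^*$ be the value of $\pi^*$ under $R^*$, and set

$$
A^*=R^*+\gamma Pv^*-v^*,\qquad Z=\{(s,a):\pi_s^*(a)=0\}.
$$

Corollary 3 and first-order optimality in each state give $A^*\le0$. Since $\langle A^*_s,\pi^*_s\rangle=0$, the function $A^*$ vanishes off $Z$.

By (3), every policy satisfies $\rho^\pi\le\langle R^*,d\rangle\le\rho^{\pi^*}$. If $\pi$ is optimal, then $R^*$ is a worst reward for it. Theorem 1 gives $x=x^*$, and hence $\pi=\pi^*$.

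**Step 2: splitting the reward.** Define

$$
r=\begin{cases}R-R^*&\text{off }Z,\\-\alpha x&\text{on }Z,\end{cases}
\qquad
w=\begin{cases}0&\text{off }Z,\\\alpha(x^{q-1}-x)-A^*&\text{on }Z.\end{cases}
$$

Then $w$ is bounded and nonnegative, and $R=r-w+v^*-\gamma Pv^*$. Under any policy, the reward $v^*-\gamma Pv^*$ has Q-function $v^*(s)$. Therefore

$$
Q=Q_r^\pi-w-\gamma Pv_w^\pi+v^*. \tag{12}
$$

**Step 3: the part $r$.** Entrywise, $r=-\alpha\kappa\,(x-x^*)$. On $Z$ we have $\kappa=1$. Off $Z$, $\kappa$ is a secant slope of the concave function $z^{q-1}$ through $x^*>0$, so $q-1\le\kappa\le(x^*)^{q-2}$. Thus

$$
r=O(\theta),\qquad\langle r,x-x^*\rangle\le-\alpha(q-1)\|x-x^*\|_2^2 .
$$

Moreover, $\langle r,d^*\rangle=\langle R-R^*,d^*\rangle=O(\theta^q)$ by the proof of Lemma 2. Using (3) and then (7), we obtain

$$
\begin{aligned}
\sum_s d(s)\langle(Q_r^\pi)_s,e_s\rangle
&=\langle r,d-d^*\rangle+O(\theta^3)\\
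&=\|d\|_q\langle r,x-x^*\rangle+(\|d\|_q-\|d^*\|_q)\langle r,x^*\rangle+O(\theta^3)\\
&\le-c_0\theta^2
\end{aligned}
\tag{13}
$$

for some $c_0>0$ and all small $\theta$, since the middle term is $O(\theta^{1+q})$.

**Step 4: the part $w$.** Let $\lambda=\langle w,d\rangle\ge0$. As $w$ is supported on $Z$,

$$
\lambda=\sum_s d(s)\langle w_s,e_s\rangle=O(\theta).
$$

Since $v_w^\pi\ge0$ and $\langle\mu,v_w^\pi\rangle=\lambda$, we have $\|v_w^\pi\|_\infty\le\lambda/\min_s\mu(s)$. Hence, for a constant $K$,

$$
\Big|\sum_s d(s)\langle(\gamma Pv_w^\pi)_s,e_s\rangle\Big|\le K\theta\lambda .
$$

Set $B_s=d(s)\,(Q_r^\pi-\gamma Pv_w^\pi-K\theta w)_s$. These estimates and (13) give, for a constant $K'$,

$$
\|B\|_2\le K'\theta,\qquad\langle B,e\rangle\le-c_0\theta^2 .
$$

**Step 5: projecting.** By (12), the remainder $Y=G^\pi-B$ is

$$
Y(s,a)=d(s)\big(v^*(s)-(1-K\theta)w(s,a)\big).
$$

If $K\theta\le1$, then $\langle Y,\pi'-\pi^*\rangle\le0$ for all $\pi'\in\Pi$. This means that $\operatorname{proj}_\Pi(\pi^*+Y/\beta)=\pi^*$. Projection is nonexpansive, so

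$$
\|\pi_{k+1}-\pi^*\|_2^2\le\|e+B/\beta\|_2^2\le\Big(1-\frac{2c_0}\beta+\frac{K'^2}{\beta^2}\Big)\theta^2 .
$$

Take $\beta_1=\max\{K'^2/c_0,\,2c_0\}$. ∎

### Completion of the Proof of Theorem 5

The expression defining $\varepsilon$ in (5) is positive only when $\tau<(2|\mathcal A|H^2L/\beta)^{1/(2-q)}$. Hence $\varepsilon=O(\beta^{-q/(2-q)})$. Since $q>1$,

$$
\beta\varepsilon\to0\quad\text{as }\beta\to\infty. \tag{14}
$$

Take $\beta\ge\max\{1,\beta_1\}$. The constants introduced below are independent of $\beta$ and $\pi_0$. Gaps are bounded on $\Pi$, so $C\le C_1\beta$ in (11).

By compactness and uniqueness of $\pi^*$, there is $g>0$ such that every policy with gap at most $2g$ lies within $\theta_0$ of $\pi^*$. Put $T=C_1/g$ and $k_0=\lceil T\beta\rceil\le(T+1)\beta$. By (11) and (14), for all large $\beta$,

$$
\delta_{k_0}\le g+(T+1)\beta\varepsilon\le2g .
$$

Lemma 7 then applies at every step from $k_0$ on. The robust return is Lipschitz by Theorem 1 and (8), so

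$$
\delta_k\le C_2\exp\!\big(-c_0k/(2\beta)\big)\qquad(k\ge k_0).
$$

Choose $T'\ge T+1$ such that $C_2\exp(-c_0z/2)\le1/z$ for all $z\ge T'$. By (14), we may also assume $T'^2\beta\varepsilon\le1$. There are two cases.

- If $k\ge T'\beta$, the exponential bound gives $\delta_k\le\beta/k$.
- If $1\le k<T'\beta$, then $k\varepsilon\le\beta/k$, and (11) gives $\delta_k\le(C+\beta)/k$.

Since $C+\beta\le5M^2|\mathcal S|\beta+2M\delta_0$, bound (6) holds in both cases. ∎
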